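\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{All-Order Gaussianization of Block Sums for High-Dimensional Mean Change-Point Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional change-point tests are calibrated against Gaussian reference laws, usually to first order and one statistic at a time. We show that the data themselves can be made Gaussian. To each normalized sum of $m$ consecutive observations we add a random Cornish--Fisher perturbation computed from differences of nearby observations. The noise is i.i.d.\ over time, with an unknown law, sub-exponential coordinates, and a known bound on the spectral norm of its covariance. The sample size $n$ and the dimension $p$ are at most polynomial in $m$. We treat arbitrary cross-sectional dependence with $p\le m^{1-\beta}$ for a fixed $\beta>0$, and known local dependence with no further restriction on $p$. Under a constant mean, the perturbed sums are jointly Gaussian with an exactly known covariance, up to a total variation error below any prescribed power of $1/n$. A mean change $\delta$ adds an error of order at most $\|\delta\|/\sqrt m$. With a short pilot sample, the output covariance exceeds the true one by a vanishing amount. All statistics of the output therefore have their Gaussian laws simultaneously, up to these errors. The procedure runs in polynomial time, with a large exponent. Conversely, under arbitrary dependence, no procedure with bounded output covariance has vanishing error once $p/n$ exceeds a constant.
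\end{abstract}

\noindent\textbf{Keywords:} analytic calibration; change point; Cornish--Fisher expansion; Le Cam deficiency; local dependence; total variation.

\section{Introduction}\label{sec:intro}

Monitoring a production line, a market or a genome means searching many coordinates for a change at an unknown position. The statistics used for this purpose maximize over time, sort or threshold across coordinates, and combine several dependent $p$-values. Their distributions can be simulated when the observations are Gaussian with a known covariance. In practice neither the noise law nor the covariance is known.

In fixed dimension, invariance principles close this gap for CUSUM statistics \citep{csorgo}. In high dimension it has been closed separately for each type of statistic. Examples are maxima \citep{jirak,yuchen}, combinations of maxima and sums \citep{wangfeng}, and Euclidean moving sums \citep{wu}. Precise detection boundaries have been derived for Gaussian noise \citep{lgs,xianggao}, and other tails have required other procedures \citep{lcwy}.

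Our starting point is the work of \citet{yzf} on upper $L$-statistics, which sum the $k$ largest squared studentized CUSUMs. Their fixed-order tests are anchored at the finite-sample law under independent Gaussian noise. Analytic terms account for scale estimation and dependence. For skewness, their unweighted proportional-order test passes a Gaussian reference $G$ through the map $G+\lambda(G^2-1)/6$. They prove that these corrections preserve first-order validity. This raises the question whether such corrections can be carried to all orders, and whether one correction can serve every statistic.

A central limit theorem cannot do this. For general isotropic noise, the bounds over convex sets of \citet{bentkus} and \citet{fangkoike} need $p$ well below $\sqrt n$. Larger dimensions are reached by restricting the statistic, for instance to maxima \citep{cck} or to approximate polynomials \citep{hao}. The underlying difficulty is that cumulants accumulate across coordinates. The third cumulant tensor of a normalized sum has squared Euclidean norm of order $p/n$ for independent skewed coordinates, and of order $p^2/n$ for standardized multinomial noise.

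Two classical theories come closer to our aim. Inversion of Edgeworth expansions \citep{cf,hall} and prepivoting \citep{beran} give high-order accuracy for one smooth statistic in fixed dimension. Le Cam theory transforms a whole data set into Gaussian data \citep{nussbaum,carter}, and \citet{lbp} give efficient transformations between certain location models. Those transformations are built from a specified family of distributions. Here the noise law is unknown and, in high dimension, cannot be estimated.

We add to each block sum a random vector whose cumulants are designed to cancel those of the noise. They must also cancel the cumulants created by estimating them. The paper makes three contributions. First, under the tail and dependence conditions of Section~\ref{sec:main}, we prove that the result is Gaussian in total variation to any prescribed polynomial order, plus an explicit term for mean changes. This holds even where $p^2/n$ or $p/n$ diverges, and it needs no density or Cram\'er condition. Second, under the same conditions, we remove the effect of estimating the covariance and calibrate all shift-invariant statistics of the output to that order. For small jumps, power and localization also agree with the Gaussian model. Third, we prove that under arbitrary dependence the critical dimension is $p=n^{1+o(1)}$.

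Several tools are adapted from earlier work. Polynomial perturbations of Gaussian vectors were used for coupling in fixed dimension by \citet{davie}. Cumulant expansions in Stein's method go back to \citet{barbour}, with a Gaussian version in \citet{np} and a locally dependent version in \citet{rr}. Our bound on tensor contractions follows an ordering idea of \citet{ms}. The main new step is a Cornish--Fisher map whose error is governed by operator norms of the cumulant tensors. These norms stay small when the Euclidean norms diverge.

Section~\ref{sec:main} gives the construction and the main theorem. Section~\ref{sec:calibration} treats unknown covariance, size, power and localization. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusion} discusses limitations. The appendix contains the proofs.

\section{Gaussianization of block sums}\label{sec:main}

\subsection{Problem formulation and assumptions}

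The observations are
\[
 X_i=\mu_i+Z_i\in\R^p,\qquad i=1,\ldots,n,
\]
with an arbitrary mean sequence. The single-change model is $\mu_i=\mu+\delta\ind(i>\tau)$, and $H_0$ is $\delta=0$. Divide the rows into $L=n/m$ consecutive blocks $\mathcal B_l$ of length $m$, where $m=n$ is allowed. Put
\[
 S_l=m^{-1/2}\sum_{i\in\mathcal B_l}X_i,\qquad h_l=\E S_l .
\]
These sums determine the CUSUM process at the multiples of $m$.

\begin{assumption}[Noise and cross-sectional dependence]\label{ass:noise}
The $Z_i$ are i.i.d.\ with mean zero and covariance $\Sigma\preceq I$. The coordinates are partitioned into known cells, which are the vertices of a known graph of degree at most $D$. Whenever two disjoint sets of cells have no edge between them, the corresponding subvectors of $Z_1$ are independent.
\end{assumption}

A single cell allows arbitrary dependence. Coordinates that are $M$-dependent in a known order give cells of size $M$ along a path. The bound $\Sigma\preceq I$ fixes the units. For a cell $a$, let $x_a$ be the vector $x$ with all coordinates outside $a$ set to zero.

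\begin{assumption}[Growth and added variance]\label{ass:growth}
For constants $A\ge1$ and $c\in(0,1/3)$, we have $\max(n,p)\le m^A$. The tuning parameter $\eps$ satisfies $m^{-c/3}\le\eps\le1$.
\end{assumption}

Set $J=\lceil7A/c\rceil+1$ and $R=m^{1/2-c}$. Tails and mean changes enter through
\[
 \mathfrak t=\frac n{R^2}\sum_a\E\big[\|Z_{1a}\|^2\ind(\|Z_{1a}\|>R)\big],\qquad
 \mathfrak j=\frac R{\eps m}\sum_{i<n}\Big\{\sum_a\min(\|\mu_{i+1,a}-\mu_{ia}\|,R)^2\Big\}^{1/2}.
\]
Suppose that the coordinates of $Z_1$ have uniformly bounded $\psi_1$ norms and that each cell has at most $m^{1-3c}$ coordinates. Then $\|Z_{1a}\|>R$ forces a coordinate to exceed $m^{c/2}$ in absolute value. By Cauchy--Schwarz, $\mathfrak t$ decreases faster than every power of $m$. We call this the \emph{sub-exponential case}.

Under $H_0$ we have $\mathfrak j=0$. A single change gives $\mathfrak j\le\|\delta\|m^{-1/2-2c/3}$. With one cell it also gives $\mathfrak j\le m^{-5c/3}$, however large the jump.

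\subsection{A multivariate Cornish--Fisher transport}

Let $\xi\sim\cN(0,I_p)$. Define the Hermite tensors by $e^{\ip tx-\|t\|^2/2}=\sum_j\ip{H_j(x)}{t^{\otimes j}}/j!$. For a tensor $M$ that is symmetric in its last $j$ indices, let $I_j(M)$ be its contraction with $H_j(\xi)$ over those indices.

Let $\lambda=(\lambda_3,\ldots,\lambda_J)$, where $\lambda_k$ is a symmetric tensor of order $k$. Put $P_0=\xi$. For $r=1,\ldots,J-2$, define recursively
\begin{equation}\label{eq:transport}
 B_{r,k}=\sum_{\substack{r_1+\cdots+r_k=r\\0\le r_1,\ldots,r_k<r}}\cum(P_{r_1},\ldots,P_{r_k}),\qquad
 P_r=\frac{I_{r+1}(\lambda_{r+2})}{(r+2)!}-\sum_{k=2}^{r+2}\frac{I_{k-1}(B_{r,k})}{k!}.
\end{equation}
Here $\cum$ is the joint cumulant tensor, so $B_{r,k}$ is symmetric of order $k$. The transport is $T_\lambda(\xi)=\sum_{r=0}^{J-2}P_r$. For $p=1$ it begins
\[
 \xi+\frac{\lambda_3}6(\xi^2-1)+\frac{\lambda_4}{24}(\xi^3-3\xi)-\frac{\lambda_3^2}{36}(2\xi^3-5\xi).
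\]

Fix a matrix $\Gamma\succeq\Sigma$, for example $\Gamma=I$, and put $V=\Gamma+4\eps I$. Consider a polynomial $K(t)=\sum_{k=1}^J\ip{\kappa_k}{t^{\otimes k}}/k!$ with symmetric coefficients. If $\Gamma+2\eps I+\kappa_2\succeq0$, let $\nu_K$ be the law of
\begin{equation}\label{eq:nu}
 \kappa_1+\sqrt\eps\,T_\lambda(\xi)+(\Gamma+3\eps I+\kappa_2)^{1/2}\xi',\qquad\lambda_k=\eps^{-k/2}\kappa_k,
\end{equation}
where $\xi'$ is an independent copy of $\xi$. Otherwise let $\nu_K=\cN(\kappa_1,V)$. In particular $\nu_0=\cN(0,V)$. The law $\nu_K$ is designed to have formal cumulant generating function close to $t^\top Vt/2+K(t)$.

\subsection{Difference-based cumulant corrections}\label{sec:differences}

Divide each block into consecutive groups of between $2J$ and $4J$ rows. For one group, introduce a variable $x_{ia}$ for each row $i$ and cell $a$, and put $G_1=\sum_{i,a}x_{ia}$. For $k=2,\ldots,J$, construct $G_k$ in three steps.
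\begin{enumerate}
\item Let $M_k$ be the part of degree $k$ of $\exp(G_1+\cdots+G_{k-1})$.
\item Delete each monomial $x_{i_1a_1}\cdots x_{i_ka_k}$ whose cell set $\{a_1,\ldots,a_k\}$ does not induce a connected subgraph.
\item Replace each remaining monomial by $\prod_{r=1}^k(x_{i_ra_r}-x_{j_ra_r})$, where $j_1,\ldots,j_k$ are distinct rows of the group outside $\{i_1,\ldots,i_k\}$, chosen by a fixed rule. Call the result $-G_k$.
\end{enumerate}
Let $\clip$ be the projection onto the Euclidean ball of radius $2R$. In the products of step 3, evaluate each difference $x_{ia}-x_{ja}$ as $m^{-1/2}\ip t{\clip(X_{ia}-X_{ja})}$. Set
\begin{equation}\label{eq:output}
 \widehat K_l(t)=\ip t{S_l}+\sum_{\text{groups in }\mathcal B_l}\ \sum_{k=2}^JG_k,\qquad Y_l\sim\nu_{\widehat K_l},
\end{equation}
with independent draws for different blocks. Thus $Y_l$ is $S_l$ plus a perturbation that uses the data only through local differences. The quadratic coefficient of $\widehat K_l$ estimates $-\Sigma$.

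\begin{theorem}[All-order Gaussianization]\label{thm:main}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:growth} hold, $m\ge2J$, and $\Gamma\succeq\Sigma$. There is a constant $C=C(A,c,D)$ such that, for every mean sequence,
\begin{equation}\label{eq:main}
 \TV\Big\{\mathcal L(Y_1,\ldots,Y_L),\ \bigotimes_{l=1}^L\cN(h_l,V)\Big\}\le C(m^{-A}+\mathfrak t+\mathfrak j).
\end{equation}
The output can be generated with $Cnp^C$ arithmetic operations, square roots and standard normal draws.
\end{theorem}

The constant $A$ may be increased at will. In the sub-exponential case, the error under $H_0$ can therefore be made smaller than any prescribed power of $1/n$. The target law depends on the noise distribution in no way: the unknown $\Sigma$ has been replaced by the chosen matrix $V$.

\section{Feasible calibration, power, and localization}\label{sec:calibration}

\subsection{Unknown covariance}

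The choice $\Gamma=I$ can add a substantial amount of noise. To avoid this, set aside a pilot stretch of $2m_0$ further rows, where $m_0=\lceil m^{1-c}\rceil$. Assume that it has independent noise with the same law and contains at most one mean change. Form the $m_0$ differences of disjoint adjacent pairs and clip them cell by cell, obtaining vectors $\Delta_i$. Let $\widehat\Sigma$ agree with $(2m_0)^{-1}\sum_i\Delta_i\Delta_i^\top$ on pairs of equal or adjacent cells, and vanish elsewhere. Take $\Gamma$ to be the positive part of $\widehat\Sigma+\eps I$.

\begin{theorem}[Estimated covariance]\label{thm:feasible}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:growth} hold and $m\ge2J$. Outside a pilot event of probability at most $C(m^{-A}+\mathfrak t)$, we have
\[
 \Sigma\preceq V\preceq\Sigma+6\eps I,
\]
and \eqref{eq:main} holds conditionally on the pilot.
\end{theorem}

Estimation error thus determines how much variance is added, but it does not enter the leading calibration error. With $\eps=m^{-c/3}$, the added variance vanishes.

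\subsection{Size, power, and location estimation}

To return to the original time scale, take independent $\xi_i\sim\cN(0,I)$ with block averages $\bar\xi_l$, and put
\[
 X_i^*=m^{-1/2}Y_l+V^{1/2}(\xi_i-\bar\xi_l),\qquad i\in\mathcal B_l .
\]
Given $V$, let $X^G$ have independent rows $\cN(\mu_i,V)$. Let $S(x,V)$ be any measurable statistic that is unchanged when a common vector is added to all rows. Its reference $p$-value is $\widehat p=\overline F_V\{S(X^*,V)\}$, where $\overline F_V(s)$ is the probability that $S\ge s$ for independent $\cN(0,V)$ rows.

\begin{corollary}[Simultaneous calibration]\label{cor:calibration}
Consider the single-change model with $\Sigma$ invertible, under the conditions of Theorem~\ref{thm:main} or Theorem~\ref{thm:feasible}. Then
\begin{equation}\label{eq:full}
 \TV\{\mathcal L(X^*,V),\mathcal L(X^G,V)\}\le C(m^{-A}+\mathfrak t+\mathfrak j)+\tfrac14\sqrt m\,\|\Sigma^{-1/2}\delta\| .
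\end{equation}
Under $H_0$, $\Pp(\widehat p\le\alpha)\le\alpha+C(m^{-A}+\mathfrak t)$ for all $S$ and $\alpha$. If the reference law is continuous, then also $\Pp(\widehat p\le\alpha)\ge\alpha-C(m^{-A}+\mathfrak t)$.
\end{corollary}

Take $\Gamma=I$ in the sub-exponential case, and compute the studentized upper $L$-scans of \citet{yzf} from $X^*$. Their null law is then the independent Gaussian anchor, to any prescribed polynomial order. This holds jointly over all orders $1\le k\le p$ and both boundary weights, so it also covers every combination of these scans.

Under alternatives, \eqref{eq:full} transfers the Gaussian risk of every procedure with a bounded loss. This includes tests, location estimators, and inference on coordinates after a split has been selected. For example, take sub-exponential noise with bounded cells and eigenvalues bounded away from zero. Let $m\asymp n^\beta$ with $0<\beta<2/3$, and let $p\le n^{2-3\beta}$. The bound then vanishes whenever $n\|\delta\|^2=O(\sqrt{p\log\log n}+\log\log n)$. For interior changes this contains the Gaussian minimax detection rate of \citet{lgs} at every sparsity level. Procedures that use only block sums do not incur the last term of \eqref{eq:full}.

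\section{The critical dimension under arbitrary dependence}\label{sec:lower}

With one cell and $m=n$, Theorem~\ref{thm:main} covers sub-exponential noise for $p\le n^{1-\beta}$ and every fixed $\beta>0$. The exponent one cannot be exceeded. This remains true for Gaussian noise, and when the procedure may choose its output covariance from the data.

\begin{theorem}[Impossibility]\label{thm:lower}
Let $\sigma\ge1$. Consider any randomized procedure that maps $X_1,\ldots,X_n$ to a vector $Y$ and a matrix $V$ with $0\preceq V\preceq\sigma^2I$. Let the $X_i$ be i.i.d.\ $\cN(\mu,\Sigma)$, and let $\xi\sim\cN(0,I)$ be independent of everything else. For a universal constant $C$,
\[
 \sup_{\mu\in\R^p,\ I/4\preceq\Sigma\preceq I}\TV\big\{\mathcal L(Y,V),\ \mathcal L(\sqrt n\mu+V^{1/2}\xi,V)\big\}
 \ge\frac{e^{-\sigma^2/2}}{35}-C\sigma\sqrt{\frac np}.
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

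Under our assumptions, one analytic correction calibrates all statistics of the block sums to any polynomial order, without knowledge of the noise law or its covariance. For sub-exponential noise with arbitrary dependence, this is possible for $p\le n^{1-\beta}$ and impossible once $p/n$ is large. Known local dependence permits every polynomial dimension.

The result has several limits. It concerns randomized, corrected data and does not describe statistics of the raw data. The constants and the exponent of the running time are large, and we make no claim about numerical performance. When $p\ge n$ the dependency graph must be known, so the unknown coordinate ordering of \citet{yzf} is covered only in the range of a single cell. Extending the construction to that setting, and to serially mixing noise, is left open.

\appendix
\section{Proofs}

Section~\ref{app:tensor} bounds tensor contractions, and Section~\ref{app:transport} analyzes the transport. Section~\ref{app:data} studies the correction polynomial. Section~\ref{app:expansion} shows that $\nu_K$ behaves approximately like the operator $e^{K(\nabla)}$. Section~\ref{app:main} proves the main results. Except in the proof of Theorem~\ref{thm:lower}, constants depend only on $A,c,D$. We may assume that $m$ exceeds such a constant, and that $\mathfrak t$ and $\mathfrak j$ are below a small one, since the bounds are otherwise trivial.

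\subsection{Tensor contractions and Hermite polynomials}\label{app:tensor}

Let $M$ be a tensor of order at least two over $\R^p$, with Euclidean norm $\|M\|_2$. Splitting its indices into two nonempty sets turns $M$ into a matrix. Let $\|M\|_*$ be the largest operator norm among these matrices. Separating one index gives a matrix of rank at most $p$, so
\begin{equation}\label{eq:norms}
 \|M\|_*\le\|M\|_2\le\sqrt p\,\|M\|_* .
\end{equation}
A contraction of $M$ with $N$ sums over one or more pairs of indices, each pair having one index from each tensor. Call it \emph{proper} if both tensors keep at least one index.

\begin{lemma}\label{lem:contraction}
A proper contraction of $M$ with $N$ has $\|\cdot\|_*$ norm at most $\|M\|_*\|N\|_*$.
\end{lemma}

\begin{proof}
Split the remaining indices into nonempty left and right sets. Both tensors keep an index. Hence, after exchanging their names if necessary, $M$ has a left index and $N$ has a right index. View $M$ as a linear map from its left indices to all its other indices. View $N$ as a map from its contracted and left indices to its right indices. These maps have norms at most $\|M\|_*$ and $\|N\|_*$. The matrix of the contraction is $(\mathrm{Id}\otimes N)(M\otimes\mathrm{Id})$.
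\end{proof}

In $I_j(M)$, call the last $j$ indices of $M$ Gaussian and the others output indices. We use four standard facts \citep{pt,np}.
\begin{enumerate}
\item[(H1)] $\E\|I_j(M)\|_2^2=j!\|M\|_2^2$. Also $\partial_uI_j(M)=jI_{j-1}(M_u)$, where $M_u$ fixes one Gaussian index at $u$.
\item[(H2)] $I_j(M)\otimes I_{j'}(N)=\sum_ss!\binom js\binom{j'}sI_{j+j'-2s}(M\widetilde\otimes_sN)$. Here $\widetilde\otimes_s$ contracts $s$ pairs of Gaussian indices and symmetrizes the other Gaussian indices.
\item[(H3)] $\cum\{I_{j_1}(M_1),\ldots,I_{j_k}(M_k)\}$ is the sum of the contractions over all pairings of the Gaussian indices that connect $M_1,\ldots,M_k$ and pair no two indices of the same tensor.
\item[(H4)] Let $\mathsf N^{-1}$ divide $I_j$ by $j$. For a polynomial $F$ and a $C^1$ function $g$ with polynomially bounded gradient, $\E[(F-\E F)g]=\E\ip{\nabla\mathsf N^{-1}(F-\E F)}{\nabla g}$.
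\end{enumerate}

\subsection{Accuracy of the transport}\label{app:transport}

\begin{lemma}\label{lem:transport}
Let $0<\theta\le1$. Let $\lambda_k,\dot\lambda_k$ be symmetric with $\|\lambda_k\|_*,\|\dot\lambda_k\|_*\le\theta^{k-2}$ for $3\le k\le J$. Let $g$ be smooth with $\|\nabla^kg\|_2\le1$ everywhere for $1\le k\le J+1$. Then
\[
 \Big|\frac{d}{ds}\E g(T_{\lambda+s\dot\lambda})\Big|_{s=0}-\sum_{k=3}^J\frac1{k!}\ip{\dot\lambda_k}{\E\nabla^kg(T_\lambda)}\Big|\le C\sqrt p\,\theta^{J-1}.
\]
\end{lemma}

\begin{proof}
Write $T=T_\lambda$, and let a dot denote the derivative at $s=0$. Give $\lambda_k$ and $\dot\lambda_k$ weight $k-2$, and give the identity matrix weight zero. An \emph{expression of weight $r$} is a linear combination of tensors built from copies of these, of total weight $r$, by proper contractions and index permutations. The number of terms and their coefficients may depend only on $J$. By Lemma~\ref{lem:contraction} and \eqref{eq:norms}, such an expression $M$ satisfies
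\begin{equation}\label{eq:weight}
 \|M\|_2\le C\sqrt p\,\theta^r .
\end{equation}
Differentiating an expression in $\lambda$ gives an expression of the same weight.

\emph{Step 1: cumulants of $T$.}
We claim that the coefficient tensors of $P_r$ are expressions of weight $r$. This is true for $P_0=I_1(I)$. Suppose it holds below $r$, and apply (H3) to $B_{r,k}$. Order the tensors of a connected pairing so that each after the first is joined to an earlier one, and contract them in that order. Every tensor keeps its output index, so every contraction is proper. This proves the claim. The same argument shows that $\cum(P_{r_1},\ldots,P_{r_k})$ is an expression of weight $r=\sum_ir_i$ whenever $k\ge2$.

The tensors in this cumulant have at most $r+k$ Gaussian indices in total. A connected pairing needs at least $2(k-1)$. Hence the cumulant vanishes if $k>r+2$.

Now let $1\le r\le J-2$ and $2\le k\le r+2$. Let $M$ be the coefficient of $I_{k-1}$ in $P_r$. By (H3), the terms of the $k$th cumulant $\cum_k(T)$ with one factor $P_r$ and $k-1$ factors $P_0$ add up to $k!M$. The other terms of weight $r$ add up to $B_{r,k}$. By \eqref{eq:transport}, $k!M+B_{r,k}$ equals $\lambda_k$ if $k=r+2$ and zero otherwise. With $\lambda_1=0$ and $\lambda_2=I$, we conclude that
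\begin{equation}\label{eq:cumulants}
 \cum_k(T)=\lambda_k+(\text{expressions of weight at least }J-1),\qquad1\le k\le J.
\end{equation}

\emph{Step 2: integration by parts.}
Put $F_1=\dot T$ and $F_{k+1}=\sum_u\partial_u\mathsf N^{-1}(F_k-\E F_k)\otimes\partial_uT$. By (H4),
\[
 \E\ip{F_k}{\nabla^kg(T)}=\ip{\E F_k}{\E\nabla^kg(T)}+\E\ip{F_{k+1}}{\nabla^{k+1}g(T)} .
\]
Consequently,
\begin{equation}\label{eq:parts}
 \frac d{ds}\E g(T)=\sum_{k=1}^J\ip{\E F_k}{\E\nabla^kg(T)}+\E\ip{F_{J+1}}{\nabla^{J+1}g(T)} .
\end{equation}
This identity also holds for polynomials $g$. Apply it to the powers of $\ip tx$, and let $\mathcal M(t)=\E e^{\ip tT}$ as a formal series. Up to degree $J$ we obtain $\dot{\mathcal M}(t)=\mathcal M(t)\sum_k\ip{\E F_k}{t^{\otimes k}}$. Thus the symmetrization of $\E F_k$ is the derivative of $\cum_k(T)/k!$. By \eqref{eq:weight} and \eqref{eq:cumulants}, it lies within $C\sqrt p\,\theta^{J-1}$ of $\dot\lambda_k/k!$ in Euclidean norm, where $\dot\lambda_1=\dot\lambda_2=0$.

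\emph{Step 3: the remainder.}
We claim that $F_k$ is a sum of boundedly many terms $I_j(M)$, where $M$ has $k$ output indices and is an expression of some weight $r$ with $j\le r+2-k$. This holds for $k=1$. By (H1) and (H2), the next step contracts $M$ with a coefficient of $T$ over at least one pair of Gaussian indices. Both tensors keep their output indices, so the contraction is proper. If that coefficient has weight $r'$, it has at most $r'+1$ Gaussian indices. The result therefore has at most $j+r'-1\le(r+r')+2-(k+1)$ of them, which proves the claim.

Since $j\ge0$, every term of $F_{J+1}$ has weight at least $J-1$. By (H1) and \eqref{eq:weight}, $\E\|F_{J+1}\|_2\le C\sqrt p\,\theta^{J-1}$. Inserting this and Step 2 in \eqref{eq:parts} completes the proof.
\end{proof}

\subsection{The correction polynomial}\label{app:data}

Put $\rho=R/\sqrt m=m^{-c}$ and $\zeta=m^{-3A}$. Decompose the truncated noise as
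\[
 Z_{ia}\ind(\|Z_{ia}\|\le R)=b_a+Z'_{ia},\qquad\E Z'_{ia}=0,\qquad z_{ia}=Z'_{ia}/\sqrt m .
\]
The vectors $Z'_i$ are i.i.d.\ with the same dependency graph. Moreover $\|z_{ia}\|\le2\rho$ and $\|Z'_{ia}-Z'_{ja}\|\le2R$. The definition of $\mathfrak t$ gives $\E\|Z_1-Z_1'\|^2\le R^2\mathfrak t/n\le\rho^2$, and hence
\begin{equation}\label{eq:truncation}
 \|\Cov(Z'_1)-\Sigma\|\le3\rho,\qquad\|b\|\le\sum_a\E\big[\|Z_{1a}\|\ind(\|Z_{1a}\|>R)\big]\le R\mathfrak t/n .
\end{equation}
Fix one block. Let $K(t)=\sum_k\ip{\kappa_k}{t^{\otimes k}}/k!$ be the sum over its groups of $G_1+\cdots+G_J$, evaluated at $x_{ia}=\ip t{z_{ia}}$. For a formal series $Q$ in $t$, let $[Q]$ be its part of degree at most $J$.

Every monomial of $G_k$ has a connected cell set, because step 3 of the construction preserves cell sets. Its coefficient is bounded by a constant, because computing it involves only its own cells and at most $4J$ rows.

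\begin{lemma}\label{lem:formal}
As formal series, $[\E e^{K(t)}]=1$.
\end{lemma}

\begin{proof}
The groups are independent, so it suffices to treat one. Write $G_{<k}=G_1+\cdots+G_{k-1}$. Suppose that $\E e^{G_{<k}}=1+\E M_k$ up to degree $k$. This holds for $k=2$.

Let $U$ be a disconnected set of cells. Write $U=U_1\cup U_2$, with nonempty disjoint parts and no edge between them. Let $t_1$ and $t_2$ be supported on $U_1$ and $U_2$. Since all cell sets in $G_{<k}$ are connected,
\[
 G_{<k}(t_1+t_2)=G_{<k}(t_1)+G_{<k}(t_2),
\]
and the two summands are independent. It follows that $\E M_k(t_1+t_2)=\E M_k(t_1)+\E M_k(t_2)$. So the monomials of $M_k$ with cell set exactly $U$ have total expectation zero, and step 2 preserves the expectation.

Expand a product from step 3. Any term containing a factor $x_{j_ra_r}$ contains row $j_r$ exactly once, and so has mean zero. Step 3 therefore preserves the expectation as well. Hence $\E G_k=-\E M_k$, and $\E e^{G_{<k+1}}=1$ up to degree $k$. This is the hypothesis for $k+1$.
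\end{proof}

\begin{lemma}\label{lem:good}
There are a constant $C_0$ and an event $\Omega$ with $\Pp(\Omega^c)\le C\zeta$ on which
\[
 \kappa_2\succeq-(\Gamma+\eps I),\qquad\|\kappa_k\|_*\le C_0\rho^{k-2}\quad(3\le k\le J).
\]
\end{lemma}

\begin{proof}
Decompose $\kappa_k$, for $k\ge2$, into pieces indexed by ordered tuples of cells $(a_1,\ldots,a_k)$. Only tuples with a connected cell set occur, and each cell belongs to boundedly many of them. In any matrix form of $\kappa_k$, each block row and block column therefore contains boundedly many nonzero pieces. By the Schur test, its norm is at most $C$ times the largest norm of a piece. The same holds for $\kappa_2-\E\kappa_2$.

Each piece is a sum of boundedly many tensors
\begin{equation}\label{eq:piece}
 \sum_gw_g\,y_{g1}\otimes\cdots\otimes y_{gk}.
\end{equation}
Here $g$ runs over the groups, the $w_g$ are bounded and deterministic, and $y_{gr}=z_{ia_r}$ for a fixed row $i$ of group $g$.

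We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp}. Let $N_g$ be independent centered $p\times p$ matrices with $\|N_g\|\le u$. If $\sum\E N_gN_g^\top$ and $\sum\E N_g^\top N_g$ have norms at most $v$, then
\[
 \Pp\Big(\Big\|\sum_gN_g\Big\|\ge x\Big)\le2p\exp\{-x^2/(2v+2ux/3)\}.
\]
Apply this to the centered versions of \eqref{eq:piece} with $k=2$ and of $\sum_iz_{ia}z_{ia}^\top$. Since $\|z_{ia}\|\le2\rho$ and $\E z_{ia}z_{ia}^\top\preceq2I/m$, we may take $u,v\le C\rho^2$. Take $x$ to be a small constant multiple of $\eps$, and note that $\eps^2/\rho^2\ge m^{4c/3}$. A union bound over at most $Cp$ sums gives an event $\Omega$ of the required probability on which
\[
 \|\kappa_2-\E\kappa_2\|\le\eps/2,\qquad\max_a\Big\|\sum_iz_{ia}z_{ia}^\top\Big\|\le3 .
\]
The part of degree two of Lemma~\ref{lem:formal} gives $\E\kappa_2=-\Cov(Z'_1)$. With \eqref{eq:truncation}, this proves the first assertion.

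For the second, split the indices of \eqref{eq:piece} into sets of sizes $q$ and $k-q$. The resulting matrix is $\sum_gw_gu_gv_g^\top$, where $u_g$ and $v_g$ are tensor products of the $y_{gr}$. By Cauchy--Schwarz, its norm is at most $C\|\sum u_gu_g^\top\|^{1/2}\|\sum v_gv_g^\top\|^{1/2}$. If $y_g$ is the first factor of $u_g$, then
\[
 u_gu_g^\top\preceq(2\rho)^{2(q-1)}\,y_gy_g^\top\otimes\mathrm{Id}.
\]
On $\Omega$ this gives $\|\sum u_gu_g^\top\|\le3(2\rho)^{2(q-1)}$. The same bound holds for $v_g$ with $k-q$ in place of $q$. Their product yields $C\rho^{k-2}$.
\end{proof}

\subsection{An approximate exponential calculus}\label{app:expansion}

For every polynomial $K'$, write $\nu_{K'}=\nu^\circ_{K'}*\cN(0,\eps I)$ by removing $\eps I$ from the Gaussian covariance in its definition. Fix a Borel set $E$ and put $f(x)=\Pp(x+\sqrt\eps\xi\in E)$. Then
\[
 \nabla^kf(x)=\eps^{-k/2}\E[\ind_E(x+\sqrt\eps\xi)H_k(\xi)],
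\]
so (H1) and Cauchy--Schwarz give $\|\nabla^kf\|_2\le\sqrt{k!}\,\eps^{-k/2}$. For a polynomial $Q(t)=\sum_k\ip{Q_k}{t^{\otimes k}}$ of bounded degree with symmetric coefficients, define
\begin{equation}\label{eq:Phi}
 \Phi_{K'}(Q)=\int Q(\nabla)f\,d\nu^\circ_{K'},\qquad\text{so that}\qquad|\Phi_{K'}(Q)|\le C\sum_k\|Q_k\|_2\,\eps^{-k/2}.
\end{equation}
In particular $\Phi_{K'}(1)=\nu_{K'}(E)$. All bounds below are uniform in $E$.

Call $Q$ \emph{small} if its degree is bounded and $\|Q_k\|_2\le C\rho^k$ for every $k\ge0$. Products of boundedly many small polynomials are small. A small $Q$ has $\Phi_{K'}(Q)=O(1)$. If it has no terms of degree at most $J$, then $\Phi_{K'}(Q)=O\{(\rho/\sqrt\eps)^{J+1}\}=O(\zeta)$.

Call $K'$ \emph{admissible} if $\kappa'_2\succeq-(\Gamma+2\eps I)$ and $\|\kappa'_k\|_*\le(C_0+1)\rho^{k-2}$ for $3\le k\le J$. The admissible polynomials form a convex set.

\begin{lemma}\label{lem:calculus}
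Let $Q$ be small, of degree at most $J$.
\begin{enumerate}
\item[(i)] Let $K'_s$ be a smooth admissible path with $\|\dot\kappa'_k\|_*\le C\rho^{k-2}$ for $k\ge3$. Then
\[
 \frac d{ds}\Phi_{K'_s}(Q)=\Phi_{K'_s}(\dot K'_sQ)+O(\zeta).
\]
\item[(ii)] Let $H$ be small, of degree at most $J$, with $H(0)=0$. If $K'$ and $K'-H$ are admissible, then
\[
 \Phi_{K'}([e^{-H}Q])=\Phi_{K'-H}(Q)+O(\zeta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Differentiating \eqref{eq:nu} in $\kappa'_1$ and $\kappa'_2$ produces the terms of $\dot K'_s$ of degrees one and two exactly, by the chain rule and the heat equation. For the other terms, take $\theta=C\rho\eps^{-3/2}\le Cm^{-c/2}$. Since $k\le3(k-2)$ for $k\ge3$, the tensors $\eps^{-k/2}\kappa'_k$ and $\eps^{-k/2}\dot\kappa'_k$ satisfy the hypotheses of Lemma~\ref{lem:transport}.

Apply that lemma to $g(x)=\E\{Q(\nabla)f\}(\kappa'_1+\sqrt\eps x+N)$, where $N\sim\cN(0,\Gamma+2\eps I+\kappa'_2)$. For $j\le J+1$ we have $\|\nabla^jg\|_2\le C\sum_k\rho^k\eps^{-k/2}\le C$. The powers of $\eps$ cancel in the main terms. The error is at most $C\sqrt p\,\theta^{J-1}\le Cm^{A/2-7A/2}=C\zeta$.

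(ii) Put $Q^s=[e^{-(1-s)H}Q]$, which is small. By (i),
\[
 \frac d{ds}\Phi_{K'-sH}(Q^s)=\Phi_{K'-sH}\big([HQ^s]-HQ^s\big)+O(\zeta).
\]
The polynomial on the right is small and has no terms of degree at most $J$. The derivative is therefore $O(\zeta)$. Integrate over $0\le s\le1$.
\end{proof}

A \emph{site} is a pair of a group and a cell. Two sites are adjacent if they have the same group and adjacent cells. Assign each monomial of $K$ to the site of its first cell in a fixed order. This gives $K=\sum_\alpha K_\alpha$, with at most $mp$ terms. Each $K_\alpha$ is small and depends only on the noise within graph distance $J$ of $\alpha$. Call a random polynomial \emph{local} if it depends on the noise at boundedly many sites. For $0\le s\le1$, put $K_s(t)=K(st)$ and $K_{\alpha,s}(t)=K_\alpha(st)$.

\begin{lemma}\label{lem:local}
Let $Q$ be small and local, of degree at most $J$. Define the deterministic polynomial $\langle Q\rangle_s=[\E(Qe^{K_s})]$. Uniformly in $s\in[0,1]$,
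\[
 \E\Phi_{K_s}(Q)=\E\Phi_{K_s}(\langle Q\rangle_s)+O(\zeta).
\]
\end{lemma}

\begin{proof}
Suppose that $Q$ has no terms of degree below $r$. We use downward induction on $r$. For $r=J+1$ we have $Q=0$.

Let $H$ be the sum of those $K_{\alpha,s}$ that involve a site equal or adjacent to a site used by $Q$. Then $H$ is small and local, and $K_s-H$ is independent of $Q$. With $Q^\circ=Q-\E Q$, write
\[
 Q=\E Q+Q'+[e^{-H}Q^\circ],\qquad Q'=[(1-e^{-H})Q^\circ].
\]
The polynomial $Q'$ is small and local, with no terms of degree below $r+1$.

On $\Omega$, both $K_s$ and $K_s-H$ are admissible, since $C\rho^2\le\eps$. Use Lemma~\ref{lem:calculus}(ii) on $\Omega$ and the bound \eqref{eq:Phi} on $\Omega^c$. This gives
\[
 \E\Phi_{K_s}([e^{-H}Q^\circ])=\E\Phi_{K_s-H}(Q^\circ)+O(\zeta)=O(\zeta),
\]
where the last step uses independence and the linearity of $\Phi$ in its argument.

Independence also gives $\E(Q^\circ e^{K_s-H})=0$ as a formal series. With Lemma~\ref{lem:formal}, this shows that $\langle Q\rangle_s=\E Q+\langle Q'\rangle_s$. The induction hypothesis for $Q'$ now gives the assertion. There are at most $J+1$ steps, so the constants remain bounded.
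\end{proof}

\subsection{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Truncation.} With probability at least $1-\mathfrak t$, no $\|Z_{ia}\|$ exceeds $R$. We may therefore replace the data by $\mu_i+b+Z'_i$ at cost $\mathfrak t$. Adding $b$ to every $\mu_i$ leaves $\mathfrak j$ unchanged. By \eqref{eq:truncation}, it changes the Gaussian target by at most $\sqrt{n/\eps}\,\|b\|\le\mathfrak t$ in total variation. So assume $X_i=\mu_i+Z'_i$. The outputs of different blocks are independent, so their errors add. Fix one block.

\emph{The ideal polynomial.} On $\Omega$ the path $K_s$ satisfies the hypotheses of Lemma~\ref{lem:calculus}(i). It runs from $0$ to $K$. Each $\dot K_{\alpha,s}$ is small and local. Using \eqref{eq:Phi} on $\Omega^c$ and then Lemma~\ref{lem:local}, we obtain
\begin{align*}
 \E\nu_K(E)-\nu_0(E)
 &=\int_0^1\sum_\alpha\E\Phi_{K_s}(\dot K_{\alpha,s})\,ds+O(mp\zeta)\\
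 &=\int_0^1\E\Phi_{K_s}\big([\E(\dot K_se^{K_s})]\big)\,ds+O(mp\zeta).
\end{align*}
By Lemma~\ref{lem:formal}, $[\E(\dot K_se^{K_s})]=\frac d{ds}[\E e^{K_s}]=0$. Hence
\begin{equation}\label{eq:ideal}
 |\E\nu_K(E)-\nu_0(E)|\le Cmp\zeta .
\end{equation}

\emph{Mean changes.} Given the data, $Y_l-h_l$ has law $\nu_{\widetilde K}$, where $\widetilde K(t)=\widehat K_l(t)-\ip t{h_l}$. The linear terms of $\widetilde K$ and $K$ agree. For a group $g$, put
\[
 d_{ga}=\sum_{i,\,i+1\in g}\min(\|\mu_{i+1,a}-\mu_{ia}\|,R).
\]
The map $\clip$ is a contraction and fixes $Z'_{ia}-Z'_{ja}$. For $i,j\in g$ it follows that
\[
 \|\clip(X_{ia}-X_{ja})-(Z'_{ia}-Z'_{ja})\|\le\min(\|\mu_{ia}-\mu_{ja}\|,4R)\le4d_{ga}.
\]
Replace the factors of each product one at a time. The contribution of group $g$ to the piece $(a_1,\ldots,a_k)$ of $\widetilde\kappa_k-\kappa_k$ then has Euclidean norm at most $C\rho^{k-1}m^{-1/2}\sum_rd_{ga_r}$. Different pieces are orthogonal, and each cell occurs in boundedly many. Let $\mathfrak j_l$ be the part of $\mathfrak j$ that comes from within block $l$. Since $\rho/\sqrt m=R/m$,
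\[
 \|\widetilde\kappa_k-\kappa_k\|_2\le C\rho^{k-1}m^{-1/2}\sum_g\Big(\sum_ad_{ga}^2\Big)^{1/2}\le C\rho^{k-2}\eps\,\mathfrak j_l,\qquad k\ge2 .
\]
As $\mathfrak j$ is small, the segment from $K$ to $\widetilde K$ is admissible on $\Omega$. There, Lemma~\ref{lem:calculus}(i) and \eqref{eq:Phi} give
\[
 |\nu_{\widetilde K}(E)-\nu_K(E)|\le C\mathfrak j_l\sum_{k=2}^J(\rho/\sqrt\eps)^{k-2}+C\zeta\le C(\mathfrak j_l+\zeta).
\]
Combine this with \eqref{eq:ideal} and take the supremum over $E$. The error for block $l$ is at most $C(mp\zeta+\mathfrak j_l)$. Summing over the blocks proves \eqref{eq:main}, because $np\zeta\le m^{-A}$.

\emph{Running time.} The corrections involve only connected sets of at most $J$ cells, of which there are at most $Cp$. By (H3), the transport requires boundedly many contractions of tensors of bounded order. The Gaussian term can be drawn with a Cholesky factor. The cost is therefore at most $Cp^C$ per row.
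\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
Truncate the pilot noise as before, at cost at most $\mathfrak t$. If the pilot mean is constant, clipping has no effect and $\E\widehat\Sigma=\Cov(Z'_1)$. Apply the matrix Bernstein inequality to each pair of equal or adjacent cells, now with $u,v\le CR^2/m_0\le Cm^{-c}$. Since $\eps^2m^c\ge m^{c/3}$, the Schur test gives $\|\widehat\Sigma-\Cov(Z'_1)\|\le\eps/2$ with probability at least $1-Cm^{-A}$.

A mean change affects at most one clipped difference. By the Schur test it moves $\widehat\Sigma$ by at most $CR^2/m_0\le\eps/4$. With \eqref{eq:truncation} we get $\|\widehat\Sigma-\Sigma\|\le\eps$, and so $\Sigma\preceq\Gamma\preceq\Sigma+2\eps I$. Now apply Theorem~\ref{thm:main} conditionally on the pilot.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:calibration}]
Condition on $V$, discarding the exceptional pilot event if there is one. If the $Y_l$ have exactly their target law, the rows of $X^*$ are independent and Gaussian with covariance $V$. Their means are the block averages of the $\mu_i$. These differ from the $\mu_i$ in at most one block. Since $V\succeq\Sigma$, the total squared Mahalanobis distance is at most $m\|\Sigma^{-1/2}\delta\|^2/4$. The total variation distance between Gaussian laws with equal covariance is at most half their Mahalanobis distance. This proves \eqref{eq:full}.

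Under $H_0$, the reference $p$-value computed from $X^G$ is at most $\alpha$ with probability at most $\alpha$. Equality holds if the reference law is continuous. The remaining assertions follow from \eqref{eq:full}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eta$ be the supremum. We may assume $n\le p$. Take independent variables
\[
 v,v'\sim\cN(0,I/p),\quad\xi_i\sim\cN(0,I),\quad\gamma=(\gamma_i)\sim\cN(0,I_n),\quad h\sim\cN(0,\omega^2I),
\]
and set $X_i=h/\sqrt n+Z_i$ with $Z_i=(\xi_i+\gamma_iv)/2$. Given $h$ and $v$, the rows are i.i.d.\ Gaussian with covariance $\Sigma_v=(I+vv^\top)/4$. This matrix is in the stated class unless $\|v\|^2>3$, which has probability $O(1/p)$. Hence, for $u=v$ and for $u=v'$,
\begin{equation}\label{eq:char}
 \big|\E e^{\mathrm i\ip u{Y-h}}-\E e^{-u^\top Vu/2}\big|\le2\eta+O(1/p).
\end{equation}

Put $N=\sqrt n\,\bar Z$, $S=h+N$ and $W=Y-S$, so that $Y-h=W+N$. The data are determined by $S$ and the residuals $Z_i-\bar Z$. Given all the noise variables, $S\sim\cN(N,\omega^2I)$. Replacing $S$ by an independent $\cN(0,\omega^2I)$ vector therefore costs at most $\E\|N\|/\omega$ in total variation. Choose $\omega$ so large that this is at most $1/p$.

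After the replacement, $(W,V)$ is a randomized function of the residuals. Given $v$, the vector $N\sim\cN(0,\Sigma_v)$ is independent of the residuals. Moreover $v^\top\Sigma_vv$ and $v'^\top\Sigma_vv'$ equal $1/2$ and $1/4$, up to $O(p^{-1/2})$ in $L^1$. Define
\[
 q_1=\E e^{-v'^\top Vv'/2},\qquad q_2=\E e^{\mathrm i\ip{v'}W}=\E e^{-\|W\|^2/(2p)} .
\]
Jensen's inequality gives $q_1\ge e^{-\sigma^2/2}$. From \eqref{eq:char},
\begin{equation}\label{eq:two}
\begin{aligned}
 e^{-1/8}q_2&\le q_1+2\eta+Cp^{-1/2},\\
 \E e^{-v^\top Vv/2}&\le e^{-1/4}\big|\E e^{\mathrm i\ip vW}\big|+2\eta+Cp^{-1/2}.
\end{aligned}
\end{equation}

Now condition on $\gamma$, on the $Z_i$, and on the independent randomness that produces $(W,V)$. By Gaussian conjugacy, $v=\widehat v+sv''$, where $s^2=p/(p+\|\gamma\|^2)$. Here $\widehat v$ is determined by the conditioning, and $v''\sim\cN(0,I/p)$ is independent of it. We have $\E\|\widehat v\|^2=1-\E s^2\le n/p$ and $(1-s)^2\le1-s^2$, so $\E\|v-v''\|^2\le2n/p$. The function $u\mapsto e^{-u^\top Vu/2}$ is $\sigma$-Lipschitz. Therefore
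\[
 \E e^{-v^\top Vv/2}\ge q_1-\sigma\sqrt{2n/p}.
\]
For $x\ge0$ we have $e^{-s^2x}-e^{-x}\le(1-s^2)/s^2=\|\gamma\|^2/p$. Consequently,
\[
 \big|\E e^{\mathrm i\ip vW}\big|\le\E e^{-s^2\|W\|^2/(2p)}\le q_2+n/p .
\]
Inserting the last two bounds in \eqref{eq:two} gives $(1-e^{-1/8})q_1\le4\eta+C\sigma\sqrt{n/p}$. The result follows because $(1-e^{-1/8})/4>1/35$.
\end{proof}

\end{document}
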